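# Error Bounds for Matrix Factorization with Data-Dependent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-paced matrix factorization chooses its weights after seeing the data. Its published error bound has a remainder of order $(nr\log n/N)^{1/4}$, charges for the noise in rejected entries and, as we show, fails for general weights. We prove bounds that hold for all weights simultaneously. They concern global minimizers of box-constrained weighted least squares, with $N$ uniformly sampled entries and arbitrary noise. The target is $m\times n$ with $m\le n$, has rank at most $r$, and has entries bounded by $b$.

Weights in $[0,1]$ that discard a fraction $\alpha$ of the sample determine a weighting of the whole matrix that discards at most $\alpha+\delta$. Under this weighting, the root mean square error is at most a constant times the weighted noise plus $O(b\min\{(nr/(\delta N))^{1/2},(nr/N)^{1/4}\})$. This remainder is optimal for small $\delta$ when $Cnr\le N\le mn/2$. We prove that the weighting exists but give no efficient algorithm for it. When $N\ge m\log(2n)$, we also bound the ordinary error at the square-root rate, plus an explicit term for the weight removed from rows and columns.

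## Introduction

Matrix factorization (MF) predicts the missing entries of a data matrix from a product of two thin factors. Let $\mathbf Y\in\mathbb R^{m\times n}$, $m\le n$, have rank at most $r$ and entries in $[-b,b]$. We observe $\hat{\mathbf Y}=\mathbf Y+\mathbf E$ on a uniformly random set $\Omega$ of $N$ positions. For nonnegative weights $\mathbf W$ supported on $\Omega$, weighted MF solves

$$\min_{\mathbf U\in\mathbb R^{m\times r},\,\mathbf V\in\mathbb R^{n\times r}}\big\|\sqrt{\mathbf W}\odot(\hat{\mathbf Y}-\mathbf U\mathbf V^T)\big\|_F^2\quad s.t.\quad|[\mathbf U\mathbf V^T]_{ij}|\le b.\tag{1}$$

Let $\mathbf Y^*$ be any optimal product, and put

$$\mathrm{RMSE}=\frac{\|\mathbf Y^*-\mathbf Y\|_F}{\sqrt{mn}},\qquad\sigma_W=\frac{\|\sqrt{\mathbf W}\odot\mathbf E\|_F}{\sqrt N},\qquad\rho=\frac{nr}N.$$

Zhao et al. (2015) choose $\mathbf W$ by self-paced learning (Kumar, Packer, and Koller 2010), which gives little weight to entries with large residuals. Their main theorem concerns a given $\mathbf W$ that is positive on $\Omega$ and satisfies

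$$\sum w_{ij}=N,\qquad\sum w_{ij}^2\le2N.\tag{2}$$

It asserts that, with probability at least $1-2e^{-n}$,

$$\mathrm{RMSE}\le\sigma_W+\frac{\|\mathbf E\|_F}{\sqrt{mn}}+Cb(\rho\log n)^{1/4}.\tag{3}$$

This bound has three limitations. Its remainder decays slowly. Its second term grows with the outliers even when they receive no weight. Most importantly, self-paced weights depend on the sample, and (2) lets them ignore a whole block of the matrix. We show that (3) is then false.

In this paper we establish what can be guaranteed when the weights depend on the data in any way.

- Every weighting of the sample transfers to a weighting of the whole matrix, with almost the same mean, under which the error is small (Theorem 1). Under (2) alone, the remainder becomes $O(b\sqrt\rho)$ and only the weighted noise appears (Corollary 2).
- The ordinary RMSE obeys a similar bound, with one additional term that measures how the weights depart from randomly placed ones (Theorem 3).
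- The trade-off in Theorem 1(a) and both remainder terms in Theorem 3 are optimal in the worst case, in the ranges stated in Theorem 4.

## Related Work

### Matrix Factorization

Inequality (3) extends the unweighted bound of Wang and Xu (2012). For samples from a fixed distribution, square-root rates up to logarithms were obtained under various assumptions by Foygel and Srebro (2011), Negahban and Wainwright (2012) and Klopp (2014). Liu and Weng (2024) removed the logarithm for several nuclear-norm estimators. Hariri (2026) attains the optimal sample size for exact recovery of incoherent matrices. These results do not permit arbitrary reweighting after the sample is seen. We claim no novelty for the square-root rate in the absence of such reweighting.

### Weighted and Partial Completion

Deterministic guarantees do apply to data-dependent weights (Lee and Shraibman 2013; Li, Liang, and Risteski 2016; Foucart et al. 2021). They require closeness to a reference matrix in a spectral or related norm, which (2) does not imply. The semi-random adversary of Cheng and Ge (2018) adds observations, whereas self-paced learning removes them.

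The closest work is the partial matrix completion of Hazan et al. (2023), from which we take the idea of a confidence matrix. They treat independent samples from an unknown distribution, with a rate corresponding to the fourth root in (3). Here the selection may depend on the entire sample.

Our transfer is a dense model theorem, and its minimax step follows Reingold et al. (2008) and Gowers (2010). With the usual additive error, that argument gives a fourth-root rate. The new ingredient is a sharper bound for truncated convex hulls. It combines three earlier ideas: sampling from a convex hull (Maurey's method; see Schapire et al. 1998), comparing $\min(x,1)$ with $1-e^{-x}$ as in randomized rounding (Goemans and Williamson 1994), and counting sign patterns of low-rank matrices (Srebro, Alon, and Jaakkola 2004).

## Adaptively Weighted Matrix Factorization

### Model Formulation

Throughout, $C$ and $c$ are positive absolute constants. For $\mathbf W\in[0,1]^\Omega$, the discarded fraction of the sample is $\alpha(\mathbf W)=1-N^{-1}\sum w_{ij}$.

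**Definition 1 (Confidence matrix).** *A confidence matrix is a nonnegative $m\times n$ matrix $\mathbf Q$. Its error is*

$$\mathrm{RMSE}_Q=\frac{\|\sqrt{\mathbf Q}\odot(\mathbf Y^*-\mathbf Y)\|_F}{\sqrt{mn}}.$$

*If its entries lie in $[0,1]$, its discarded fraction is $\beta(\mathbf Q)=1-(mn)^{-1}\sum q_{ij}$.*

If $\beta(\mathbf Q)=0$, then $\mathrm{RMSE}_Q$ is the ordinary RMSE. The trivial choice $\mathbf Q=\mathbf W$ covers only observed entries. We seek $\beta(\mathbf Q)\approx\alpha(\mathbf W)$ even when $N\ll mn$. Moreover, $\mathbf Q$ must be determined by $\Omega$ and $\mathbf W$ and work for every $\mathbf Y$ and $\mathbf E$, so that it identifies which predictions can be trusted.

### Weight Transfer Process

We regard matrices as functions of the position, so products and powers of these functions are entrywise. Write $P$ for the average over all positions and $P_N$ for the average over the sample. Let $\mathcal M$ be the set of matrices of rank at most $2r$ with entries in $[-1,1]$. It contains $(\mathbf Y^*-\mathbf Y)/(2b)$. For $\varepsilon\in(0,1]$, the scaled matrix $\sqrt\varepsilon X$ lies in $\mathcal M$ whenever $X$ does. Define

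$$\mathcal F=\operatorname{conv}\{1-e^{-X^2}:X\in\mathcal M\},\qquad\mathcal H=\operatorname{conv}\{\pm1_{I\times J}:I\subseteq[m],J\subseteq[n]\}.$$

For an integer $k\ge1$, we obtain $\mathbf Q$ from

$$\min_{Q\in[0,1]^{m\times n}}\ \sup_{h\in\mathcal H,\,f\in\mathcal F}\ P_N[W(h-kf)]-P[Q(h-kf)].\tag{4}$$

The tests $h$ make $\mathbf Q$ place its mass where $\mathbf W$ does. The tests $f$ keep $\mathbf Q$ away from errors that $\mathbf W$ cannot detect. The following lemma shows that the value of (4) grows only like $\sqrt k$.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, with probability at least $1-e^{-n}$, for all integers $k\ge1$,*

$$\sup_{h\in\mathcal H,\,f\in\mathcal F}(P_N-P)(h-kf)_+\le C_0\sqrt{k\rho}.$$

### Theoretical Explanation

All proofs are in the supplementary material below.

**Theorem 1.** *With probability at least $1-2e^{-n}$ over $\Omega$, the following holds for every $\mathbf W\in[0,1]^\Omega$. In each part, one matrix $\mathbf Q\in[0,1]^{m\times n}$ works for all $\mathbf Y$, all $\mathbf E$ and all minimizers of (1).*

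*(a) For every $\delta\in[0,1]$ and $\varepsilon\in(0,1]$ there is $\mathbf Q$ with $\beta(\mathbf Q)\le\alpha(\mathbf W)+\delta$ and*

$$\mathrm{RMSE}_Q\le(2+\varepsilon)\sigma_W+Cb\sqrt{\frac{\rho}{\varepsilon(\delta+\sqrt\rho)}}.\tag{5}$$

*In addition, $|P[Q1_{I\times J}]-P_N[W1_{I\times J}]|\le\delta+C\sqrt\rho$ for all $I,J$.*

*(b) For every $\eta\in(0,1]$ there is $\mathbf Q$ with $\beta(\mathbf Q)\le(1+\eta)\alpha(\mathbf W)$ and*

$$\mathrm{RMSE}_Q\le12\sigma_W+Cb\sqrt{\Lambda\rho/\eta},\qquad\Lambda=1+\frac mn\log r.\tag{6}$$

At $\delta=0$, part (a) has the fourth-root remainder of (3) without its logarithm. Giving up any fixed additional fraction $\delta$ yields the square-root rate. Part (b) is preferable when little is discarded, and it bounds the ordinary RMSE when $\alpha(\mathbf W)=0$.

The event does not depend on $\mathbf W$, so it covers all rounds of a self-paced scheme at once. The proofs use only that $\mathbf Y^*$ is feasible and has objective value no larger than that of $\mathbf Y$.

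The weights in (2) need not lie in $[0,1]$. They also transfer, and their two moment conditions essentially survive.

**Corollary 2.** *On the same event, for every nonnegative $\mathbf W$ on $\Omega$ satisfying (2) and every $\eta\in(0,1]$, there is a confidence matrix with $PQ\ge1-\eta$ and $PQ^2\le2$ such that, for all $\mathbf Y$ and $\mathbf E$,*

$$\mathrm{RMSE}_Q\le(2+\eta)\sigma_W+C\eta^{-2}b\sqrt\rho.$$

To control the ordinary RMSE, we must know where weight was removed. Call $\mathbf W^0$ *randomly placed* if it is a uniformly random permutation of the entries of a fixed matrix. The indicator of $\Omega$ is an example. So is the indicator of the clean observations when a fixed number of outliers fall at random positions.

Let $N_0=\sum w^0_{ij}$ and $s_{ij}=(w^0_{ij}-w_{ij})_+$. Define the row and column losses and their price by

$$a_i=\frac m{N_0}\sum_js_{ij},\qquad c_j=\frac n{N_0}\sum_is_{ij},\qquad\Pi=\min_{\theta\ge0}\Big\{r\theta+\frac1{N_0}\sum_{a_ic_j>\theta}s_{ij}\Big\}.$$

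**Theorem 3.** *Let $\mathbf W^0\in[0,1]^{m\times n}$ be randomly placed, with $N_0\ge m\log(2n)$. With probability at least $1-e^{-n}$, for all nonnegative $\mathbf W$ and all $\mathbf Y$ and $\mathbf E$,*

$$\mathrm{RMSE}\le\frac{2\|\sqrt{\mathbf W}\odot\mathbf E\|_F}{\sqrt{N_0}}+Cb\sqrt{\frac{nr}{N_0}+\Pi}.\tag{7}$$

If all $a_i,c_j\le a$, then $\Pi\le\min\{ra^2,a\}$. Thus arbitrary row and column losses of order $\sqrt{n/N_0}$ leave the rate unchanged.

A natural reading of (3) is that $\mathbf W$ itself is randomly placed. In that case, apply Theorem 3 to $\eta\mathbf W$ with $\mathbf W^0=\min(\eta\mathbf W,1)$, where $\eta\in(0,1]$. Then $\Pi=0$. Condition (2) and $\min(x,1)\ge x-x^2/4$ give $N_0\ge\eta(1-\eta/2)N$. Hence, for $N\ge2m\log(2n)/\eta$,

$$\mathrm{RMSE}\le(2+\eta)\sigma_W+Cb\sqrt{\rho/\eta}.$$

## Examples

### A Hidden Block

We first show that (3) needs an assumption on where the weights sit. Let $m=n$ be even, let $r=1$, and observe every entry. Let $I$ be the first half of the indices. For $0<\zeta<b$, put

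$$\mathbf Y=b1_{I\times I},\qquad\mathbf E=\zeta1_{I^c\times I^c}.$$

Use weight $\tau\in(0,1]$ on $I\times I$ and $(4-\tau)/3$ elsewhere. These weights are positive and satisfy (2).

The feasible matrix $\mathbf E$ has objective value $\tau b^2n^2/4$. As $\tau\to0$, every limit of minimizers therefore agrees with $\mathbf E$ outside $I\times I$. Having rank one, it must vanish on $I\times I$. By compactness, every minimizer has $\mathrm{RMSE}\ge b/3$ once $\tau$ is small. The right side of (3) is at most $2\zeta+Cb(\log n/n)^{1/4}$, which is below $b/3$ for small $\zeta$ and large $n$.

### Worst-Case Selections

Say that $\mathbf Y$ is *hidden* from $\mathbf W$ if it has rank at most $r$, has entries in $\{0,b\}$, and vanishes wherever $w_{ij}>0$. With $\mathbf E=0$, the matrix $\mathbf Y^*=0$ then solves (1). The errors below refer to this solution. No method that reads only positively weighted entries can distinguish $\mathbf Y$ from $-\mathbf Y$, so none does better in the worst case.

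**Theorem 4.** *Assume $nr\le N\le mn/2$ and let $a\in(0,1/2]$.*

*(a) Let $\sqrt{\rho/a}\le\eta\le1/400$. With probability at least $1-1/(nr)$, there is $\mathbf W\in\{0,1\}^\Omega$ with $\alpha(\mathbf W)\le a$ and the following property. For every $\mathbf Q\in[0,1]^{m\times n}$ with $\beta(\mathbf Q)\le\alpha(\mathbf W)+\eta a$, some hidden $\mathbf Y$ has $\mathrm{RMSE}_Q\ge cb\sqrt{\rho/\eta}$.*

*(b) Let $aN\ge Cn\log(2n)$ and $\mathbf W^0=1_\Omega$. With probability at least $1-1/n$, there are $\mathbf W\in\{0,1\}^\Omega$ with all $a_i,c_j\le2a$ and a hidden $\mathbf Y$ with $\mathrm{RMSE}\ge cb\sqrt{\min\{ra^2,a\}}$.*

*(c) With probability at least $1/3$, some $\mathbf Y$ hidden from $1_\Omega$ has $\mathrm{RMSE}\ge b\sqrt\rho/4$.*

Take $a=1/2$ and $\eta=\max\{2\delta,\sqrt{2\rho}\}$ in part (a). For fixed $\varepsilon$ and sufficiently small $\rho$, this shows that the remainder in (5) is optimal for every $\delta\le1/800$. In particular, the fourth root is unavoidable at $\delta=0$.

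Part (a) also shows that the remainder in (6) is optimal up to $\sqrt\Lambda$ in the stated range. This factor is constant for bounded rank, and whenever $m\log r\le n$. Parts (b) and (c) show that both terms under the root in (7) are needed.

## Conclusion

We gave error bounds for box-constrained weighted MF that hold for all data-dependent weights under uniform sampling and charge only for the weighted noise. In the range of Theorem 4, they determine the worst-case trade-off between the accuracy of a completion and the fraction of the matrix on which it is guaranteed. We have not shown how to solve (1) or (4) efficiently, or whether $\Lambda$ is needed in (6).

## Supplementary Material

### Standard Tools

For points $z_1,\dots,z_N$ and independent signs $\xi_t$, let $\mathcal R(\mathcal G)=\mathbb E_\xi\sup_{g\in\mathcal G}N^{-1}\sum_t\xi_tg(z_t)$. We use symmetrization, contraction, bounded differences, and the bound $\mathcal R\le C\sqrt{V/N}$ for sets of VC dimension $V$ (Boucheron, Lugosi, and Massart 2013). We also use the minimax theorem for biaffine functions on convex sets, one of them compact, and the following results.

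**T1** (Hoeffding 1963, Theorem 4, whose proof applies to vectors). A convex function of the empirical measure has no larger expectation under sampling without replacement than with replacement.

**T2** (Warren's bound; Goldberg and Jerrum 1995). Any $v\ge d$ polynomials of degree at most four in $d$ variables have at most $(32ev/d)^d$ sign patterns.

**T3** (Bousquet 2002, Theorem 6.1; see also Srebro, Sridharan, and Tewari 2010). Let $\mathcal G$ contain zero and take values in $[0,1]$. Suppose $\mathcal R\{g:P_Ng\le u\}\le\sqrt{uu_*}$ for every sample and every $u>0$. For an independent sample, with probability at least $1-e^{-y}$, all $g\in\mathcal G$ satisfy

$$Pg\le P_Ng+C\sqrt{\tau P_Ng}+C\tau,\qquad\tau=u_*+\frac{y+\log\log(16N)}N.$$

**T4** (Talagrand's inequality; Klein and Rio 2005). Let $Z$ be the supremum of the absolute values of a family of sums of independent centered variables bounded by one. If each sum has variance at most $v$, then $\|Z\|_q\le C(\mathbb EZ+\sqrt{qv}+q)$ for $q\ge1$.

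**T5** (Seginer 2000). For a matrix with independent, identically distributed centered entries, the expected operator norm is at most $C$ times the expected largest Euclidean norm of a row or column.

Finally, feasibility of $\mathbf Y$ and the triangle inequality give

$$\|\sqrt{\mathbf W}\odot(\mathbf Y^*-\mathbf Y)\|_F\le2\|\sqrt{\mathbf W}\odot\mathbf E\|_F.\tag{8}$$

### Proof of Lemma 1

For $K\ge1$, let $\mathcal G_K=\{\exp(-\sum_{l\le K}X_l^2):X_l\in\mathcal M\}$. Each member is an average of indicators of sets $\{\sum_lX_l^2<t\}$. Membership of a position in such a set is determined by the sign of a quartic polynomial in $t$ and the factors of the $X_l$. There are $d=2rK(m+n)+1$ variables.

If $v\ge d$ positions are shattered, T2 gives $2^v\le(32ev/d)^d$, so $v\le Cd$. Hence $\mathcal R(\mathcal G_K)\le C\sqrt{K\rho}$. This also holds for $\mathcal G_0=\{1\}$.

Write $f\in\mathcal F$ as $f=\mathbb E_X(1-e^{-X^2})$ for a distribution on $\mathcal M$. Draw $X_1,X_2,\dots$ independently from it, and let $K$ be an independent Poisson variable of mean $k$. At every position,

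$$e^{-kf}=\mathbb E\exp\Big(-\sum_{l\le K}X_l^2\Big).$$

The law of $K$ does not depend on $f$. Therefore

$$\mathcal R\{e^{-kf}:f\in\mathcal F\}\le\mathbb E_K\mathcal R(\mathcal G_K)\le C\sqrt{k\rho}.$$

Since $h\le1$, we have $(h-kf)_+=(h-\min(kf,1))_+$. Moreover, $\min(kf,1)$ is a 3-Lipschitz function of $e^{-kf}$. The class $\mathcal H$ is the convex hull of at most $2^{m+n+1}$ functions bounded by one, so $\mathcal R(\mathcal H)\le C\sqrt{n/N}$. Two applications of contraction give

$$\mathcal R\{(h-kf)_+\}\le\mathcal R(\mathcal H)+3\mathcal R\{e^{-kf}\}\le C\sqrt{k\rho}.$$

Let $Z_k$ be the supremum in the lemma. For an independent sample, symmetrization and bounded differences give, for $\lambda>0$,

$$\mathbb Ee^{\lambda Z_k}\le\exp\big(C\lambda\sqrt{k\rho}+\lambda^2/(8N)\big).$$

By T1 this also holds for $\Omega$. Thus $Z_k\le C\sqrt{k\rho}+\sqrt{kn/N}$ except with probability $e^{-2kn}$. Summing over $k$ proves the lemma. ∎

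### Proof of Theorem 1(a)

Work on the event of Lemma 1. By the minimax theorem, the value of (4) is

$$\sup_{h,f}\big\{P_N[W(h-kf)]-P(h-kf)_+\big\}\le C_0\sqrt{k\rho},$$

because $0\le W\le1$. Both $\mathcal F$ and $\mathcal H$ contain zero, and $\mathcal H$ is symmetric. Setting $f=0$ and then $h=0$ shows that an optimal $Q$ satisfies

$$|P_N[Wh]-P[Qh]|\le C_0\sqrt{k\rho},\qquad P[Qf]\le P_N[Wf]+C_0\sqrt{\rho/k}\tag{9}$$

for all $h\in\mathcal H$ and $f\in\mathcal F$.

If $\delta\ge C_0\sqrt\rho$, take $k=\lfloor\delta^2/(C_0^2\rho)\rfloor$. The two errors in (9) are then at most $\delta$ and $C\rho/\delta$. Taking $h=1$ gives $\beta(\mathbf Q)\le\alpha(\mathbf W)+\delta$.

Otherwise take $k=1$, and increase entries of $Q$ within $[0,1]$ until $PQ\ge P_NW$. This adds at most $C_0\sqrt\rho$ to the mean of $Q$, and hence to each error in (9).

In both cases the claims about $\beta(\mathbf Q)$ and rectangles hold, and the second error is at most $C\rho/(\delta+\sqrt\rho)$. For $X\in\mathcal M$, take $f=1-e^{-\varepsilon X^2}\in\mathcal F$. Since $\varepsilon X^2/(1+\varepsilon)\le f\le\varepsilon X^2$,

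$$P[QX^2]\le(1+\varepsilon)P_N[WX^2]+\frac{C\rho}{\varepsilon(\delta+\sqrt\rho)}.\tag{10}$$

Set $X=(\mathbf Y^*-\mathbf Y)/(2b)$, take square roots, and use (8). ∎

### Proof of Corollary 2

Put $L=1/\eta$, $\delta=\eta^2/2$ and $\varepsilon=\eta$. For $s\in[0,L]$, let $W_s=1_{\{W>s\}}$ and $\pi_s=P_NW_s$. There are finitely many distinct $W_s$. Choose $Q_s$ satisfying (10) for $W_s$, and scale it down so that $PQ_s=(\pi_s-\delta)_+$. Let $Q=\int_0^LQ_s\,ds$.

Since $(w-L)_+\le w^2/(4L)$, condition (2) gives

$$PQ\ge P_N\min(W,L)-L\delta\ge1-\eta.$$

Since $0\le Q_s\le1$,

$$PQ^2\le\int_0^L\!\!\int_0^L\min(\pi_s,\pi_t)\,ds\,dt=P_N\min(W,L)^2\le2.$$

Integrating (10) gives $P[QX^2]\le(1+\eta)P_N[WX^2]+C\rho/\eta^4$. Now use (8). ∎

### Proof of Theorem 1(b)

**Discretization.** For $s\in(0,1]$, the class $\mathcal M$ has an entrywise $s$-net of logarithmic size at most $C\Lambda nr\log(2/s)$. To see this, choose a nonsingular submatrix of $X$ of order $\operatorname{rank}X$ with largest absolute determinant. Cramer's rule gives $X=\mathbf U\mathbf V^T$, where both factors have entries in $[-1,1]$ and, after padding, $2r$ columns.

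Round $\mathbf U$ to $\mathbf U'$ with entrywise error at most $s/(4r)$. There are at most $(Cr/s)^{2mr}$ choices, and the product changes by at most $s/2$. Each column of $\mathbf U'\mathbf V^T$ lies in the range of $\mathbf U'$ and has maximum norm at most two. By volume comparison, this set of vectors has an $(s/2)$-net of size at most $(9/s)^{2r}$. Multiplying the counts proves the claim.

For $j\ge1$, let $X^{(j)}$ be a net point within $2^{-j-2}$ of $X$, and let $A_j(X)=\{|X^{(j)}|>3\cdot2^{-j-2}\}$. Then

$$\{|X|>2^{-j}\}\subseteq A_j(X)\subseteq\{|X|>2^{-j-1}\}.$$

Consequently $g_X=\sum_{j\ge1}3\cdot4^{-j}1_{A_j(X)}$ satisfies $X^2\le g_X\le\min(16X^2,1)$. Let $\mathcal F_*=\operatorname{conv}\{g_X:X\in\mathcal M\}$, which contains zero.

**Lemma 2.** *With probability at least $1-e^{-n}$, for all real $k\ge1$, $\eta\in(0,1]$ and $f\in\mathcal F_*$,*

$$P\min(kf,1)\le(1+\eta)P_N\min(kf,1)+Ck\Lambda\rho/\eta.$$

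*Proof.* Each $f\in\mathcal F_*$ is the expected indicator of a random set $A_j(X)$, whose level $j$ has probability $3\cdot4^{-j}$. Hence $G_f=1-e^{-kf}$ is the expected indicator of the union $B$ of $K$ independent such sets, where $K$ is Poisson of mean $k$.

The law of $K$ and of the levels $j_1,\dots,j_K$ does not depend on $f$. Given these, $B$ belongs to a fixed family of logarithmic size at most $C\Lambda nr\sum_lj_l$. The expectation of this quantity is at most $Ck\Lambda nr$.

Fix a sample and $\lambda>0$. For every $B$,

$$\mathbb E_\xi\exp\Big(2\lambda\sum_t(\xi_t-\lambda)1_B(z_t)\Big)\le1.$$

Bounding the exponential of a maximum by a sum, and then averaging over $K$ and the levels, gives

$$\mathbb E_\xi\sup_f\frac1N\sum_t(\xi_t-\lambda)G_f(z_t)\le Ck\Lambda\rho/\lambda.$$

The function $\phi_f=\min(kf,1)$ dominates $G_f$ and is a 3-Lipschitz function of it. Contraction therefore yields

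$$\mathcal R\{\phi_f:P_N\phi_f\le u\}\le3\inf_{\lambda>0}(\lambda u+Ck\Lambda\rho/\lambda)\le C\sqrt{uk\Lambda\rho}.$$

Let $Z=\sup_f\{P\phi_f-(1+\eta)P_N\phi_f\}\ge0$. For an independent sample, T3 and $N\le n^2$ imply $\|Z\|_q\le C(k\Lambda\rho+q/N)/\eta$. By T1, this also holds for $\Omega$. Markov's inequality with $q=4kn$ gives $Z\le Ck\Lambda\rho/\eta$ except with probability $e^{-4kn}$.

Take a union bound over integers $k\ge1$ and dyadic $\eta\in[1/N,1]$. The failure probability is at most $(1+2\log_2n)\sum_ke^{-4kn}\le e^{-n}$. For real $k$, round $k$ up and scale $f$ down. For $\eta\ge2/N$, round $\eta$ down to a dyadic value. For $\eta<2/N$, the assertion is trivial. ∎

**Transfer.** Put $\alpha=\alpha(\mathbf W)$. For every $s\ge0$ and $f\in\mathcal F_*$,

$$P\min(s,f)\le(1+\eta)P_N\min(s,f)+C\Lambda\rho/\eta.$$

For $0<s\le1$, this is Lemma 2 with $k=1/s$, multiplied by $s$. The case $s>1$ reduces to $s=1$, and $s=0$ is trivial. Also,

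$$P_N\min(s,f)\le s\alpha+P_N[Wf],\qquad P\min(s,f)=\min_{0\le Q\le1}\{s\beta(Q)+P[Qf]\}.$$

The minimax theorem now gives one $Q$ such that, for all $s\ge0$ and $f\in\mathcal F_*$,

$$s\beta(Q)+P[Qf]\le(1+\eta)(s\alpha+P_N[Wf])+C\Lambda\rho/\eta.$$

Letting $s\to\infty$ gives $\beta(Q)\le(1+\eta)\alpha$. Taking $s=0$ and $f=g_X$ gives $P[QX^2]\le32P_N[WX^2]+C\Lambda\rho/\eta$. Inequality (8) finishes the proof, since $2\sqrt{32}<12$. ∎

### Proof of Theorem 3

The first step adapts the restricted strong convexity argument of Negahban and Wainwright (2012) and Klopp (2014).

**Lemma 3.** *With probability at least $1-e^{-n}$, every $X\in\mathcal M$, with $x=\sqrt{PX^2}$, satisfies*

$$N_0x^2\le\sum w^0_{ij}X_{ij}^2+C\big(x\sqrt{nrN_0}+nr\big).$$

*Proof.* For $u>0$, define the seminorm

$$|\mathbf A|_u=\sup\Big\{\Big|\sum A_{ij}X_{ij}^2\Big|:X\in\mathcal M,\ PX^2\le u^2\Big\}.$$

Let $0<N'<mn$ be an integer. Let $B$ contain each position independently with probability $p=N'/(mn)$. The matrices $X$ above have nuclear norm at most $u\sqrt{2rmn}$. Symmetrization, contraction and T5 give

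$$\mathbb E|1_B-p|_u\le Cu\sqrt{rmn}\sqrt{pn+\log(2n)}\le Cu\sqrt{nr(N'+N_0)}.$$

Each sum has variance at most $N'u^2$. By T4, the $L^{2n}$ norm of $|1_B-p|_u$ is at most $C(u\sqrt{nr(N'+N_0)}+n)$.

Add or delete uniformly random elements of $B$ to obtain a uniform set $\Omega'$ of size $N'$. By symmetry,

$$\mathbb E[1_B-p\mid\Omega']=\gamma(1_{\Omega'}-p),\qquad\gamma=1-\frac{\mathbb E(N'-|B|)_+}{v},$$

where $v=N'(1-p)=\operatorname{Var}|B|\ge1/2$. The numerator is at most $\sqrt v/2$, so $\gamma\ge1/4$. By Jensen's inequality, the moment bound holds for $|1_{\Omega'}-p|_u$ with a larger constant. It is trivial for $N'\in\{0,mn\}$.

Now $W^0=\int_0^11_{\{W^0>s\}}\,ds$. Each level set is uniform with a fixed size, and these sizes integrate to $N_0$. Minkowski's and Jensen's inequalities, followed by Markov's inequality, give

$$|W^0-N_0/(mn)|_u\le C(u\sqrt{nrN_0}+n)$$

except with probability $e^{-2n}$. Take a union bound over $u=2^{-j}$ for $0\le j\le\lceil\log_2n\rceil$. For each $X$, one of these values lies in $[x,2x+1/n]$. Since $N_0\le n^2$, the lemma follows. ∎

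The second step is a degree-weighted form of the operator norm bound for sparse matrices used by Chandrasekaran et al. (2011). Let $\theta$ attain $\Pi$, and let $\mathbf S_\theta$ keep the entries $s_{ij}$ with $a_ic_j\le\theta$. By Cauchy–Schwarz, the matrix with entries

$$\frac{s_{ij}}{\sqrt{(\sum_ls_{il})(\sum_ls_{lj})}},$$

where $0/0=0$, has operator norm at most one. After multiplication by $N_0\sqrt{\theta/(mn)}$, it dominates $|\mathbf S_\theta\odot X|$ entrywise. Therefore

$$\sum_{a_ic_j\le\theta}s_{ij}X_{ij}^2\le\|\mathbf S_\theta\odot X\|_{\rm op}\|X\|_*\le N_0x\sqrt{2r\theta}.$$

The remaining entries contribute at most $N_0\Pi$. Since $w^0_{ij}\le w_{ij}+s_{ij}$, Lemma 3 gives

$$x^2\le N_0^{-1}\sum w_{ij}X_{ij}^2+Ctx+Ct^2,\qquad t=\sqrt{nr/N_0+\Pi}.$$

Thus $x\le\|\sqrt{\mathbf W}\odot X\|_F/\sqrt{N_0}+Ct$. Set $X=(\mathbf Y^*-\mathbf Y)/(2b)$ and use (8). ∎

### Proof of Theorem 4

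Put $p=N/(mn)\le1/2$. Given disjoint groups of $h$ rows, call the intersection of a group with a column a *cell*. The indicator of any union of cells from $r$ groups has rank at most $r$.

**(a)** Let $h=\lfloor(192\eta)^{-2}/p\rfloor$ and $\mu=ph$. Then

$$2\le\tfrac12(192\eta)^{-2}\le\mu\le(192\eta)^{-2},\qquad rh/m=\mu\rho\le a.$$

Take $G=\lfloor am/h\rfloor\ge r$ groups. The number $\nu$ of observations in a cell is hypergeometric, with mean $\mu$ and variance between $\mu/4$ and $\mu$. By T1, its fourth central moment is at most $3\mu^2+\mu\le4\mu^2$. Hölder's inequality gives

$$\mathbb E(\mu-\nu)_+=\tfrac12\mathbb E|\nu-\mu|\ge\frac{(\mu/4)^{3/2}}{2(4\mu^2)^{1/2}}=\frac{\sqrt\mu}{32}.$$

Let $D$ be the union of the cells with $\nu<\mu$, and let $\mathbf W=1_{\Omega\setminus D}$. Then $\alpha(\mathbf W)=P_N1_D\le P1_D\le a$, and

$$Z:=P1_D-\alpha(\mathbf W)=\frac1N\sum_{\rm cells}(\mu-\nu)_+.$$

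Since $G\ge am/(2h)$, we have $\mathbb EZ\ge a/(64\sqrt\mu)\ge3\eta a$. The cell counts are negatively associated (Joag-Dev and Proschan 1983), so the summands have nonpositive covariances. Hence $\operatorname{Var}Z\le Gn\mu/N^2\le a/N$. By Chebyshev's inequality, $Z\ge2\eta a$ except with probability $1/(N\eta^2a)\le1/(nr)$.

On this event, every $\mathbf Q$ in the statement satisfies

$$P[Q1_D]\ge P1_D-\beta(\mathbf Q)\ge\eta a.$$

Some $r$ groups carry at least a fraction $r/G$ of this mass. Let $\mathbf Y$ equal $b$ on the part of $D$ in those groups, and zero elsewhere. It is hidden, and

$$\mathrm{RMSE}_Q^2\ge b^2\eta ar/G\ge b^2\eta\mu\rho\ge cb^2\rho/\eta.$$

**(b)** Fix $\min\{r,\lfloor1/a\rfloor\}$ blocks of size $\lfloor am\rfloor\times\lfloor an\rfloor$, with disjoint rows and disjoint columns. They are nonempty because $am\ge aN/n\ge1$. Let $\mathbf Y$ equal $b$ on the blocks and zero elsewhere, and discard the observations in the blocks. The blocks occupy at least a fraction $\min\{ra^2,a\}/8$ of the matrix.

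The expected number of discarded entries is at most $aN/m$ in a row and $aN/n$ in a column. By T1 and Chernoff's bound, all $a_i,c_j\le2a$ except with probability $2n\exp(-aN/(3n))\le1/n$.

**(c)** Take $r$ groups of $h=\lfloor1/(2p)\rfloor\ge1/(4p)$ rows, which fit because $\rho\le1$. Each cell contains no observation with probability at least $1/2$. By Markov's inequality, with probability at least $1/3$, at least a quarter of the cells contain none. Let $\mathbf Y$ equal $b$ on these cells and zero elsewhere. Then $\mathrm{RMSE}^2\ge b^2rh/(4m)\ge b^2\rho/16$. ∎
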